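# FASTER THAN THE FULL BATCH: WHY IMBALANCED GRADIENT CLUSTERS FAVOR RANDOM BATCH SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Larger batches are expected to reduce the number of training steps until it reaches that of full-batch training, and no further. We show that this is false when per-sample gradients form orthogonal clusters of unequal frequency. With $m$ clusters following Zipf's law, each with condition number $\kappa>1$, every algorithm that uses exact gradients needs about $\sqrt m$ steps in the worst case. On the same problems, plain stochastic gradient descent (SGD) with independent, heavy-tailed batch sizes needs only $m^{s^*(\kappa)+o(1)}$ steps with high probability, and $s^*(\kappa)<1/2$ for every $\kappa$. It uses no momentum, normalization or cluster labels. For $\kappa\le2$, no choice of batch sizes and step-sizes achieves a smaller exponent, even adaptively. When all clusters have the same curvature, $O(\log^2m)$ steps solve the problem exactly. For general smooth convex clusters, combining single-sample and exact gradients gives $\tilde O(m^{1/3})$ steps.

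## 1 INTRODUCTION

Per-sample gradients of neural networks often form nearly orthogonal groups of very different sizes. Anonymous (2027), referred to below as GCI, call this *gradient cluster imbalance*. Building on Kunstner and Bach (2025), they study a convex model with $m$ clusters. Under Zipf's law, their bounds for gradient descent and single-sample SGD are both close to $m$ steps. Sign and spectral descent avoid this cost when the clusters are aligned with coordinates or singular vectors.

GCI attribute the slowdown to averaging, which multiplies the gradient of each cluster by its frequency. This suggests that the exact gradient may be less useful than a noisy one. Existing analyses of batch size point the other way: minibatch methods approach the step count of deterministic acceleration, after which more samples bring nothing (Woodworth and Srebro, 2021; Morwani et al., 2026).

We therefore ask: if samples are free and only steps are counted, is the full batch the best batch for imbalanced clusters?

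### 1.1 CONTRIBUTIONS

It is not. A finite batch weights each cluster by an integer count, and the law of this count can be made almost independent of the frequency.

**Batch sizes that hide frequencies.** With Sibuya-distributed batch sizes of index $s$, a cluster of frequency $\pi_k$ is updated with probability $\pi_k^s$, and the law of the update does not depend on $\pi_k$. Whenever this update is stable, SGD converges in $\tilde O(\pi_m^{-s})$ steps (Theorem 1).

**Separation from exact gradients.** For every condition number, some index below $1/2$ is stable (Theorem 2). No full-batch algorithm achieves an exponent below $1/2$ (Theorem 3). This covers conjugate gradient, randomized methods, and full-batch Adam and Muon.

**The best exponent for SGD.** We prove a matching lower bound for all schedules when $\kappa\le2$, and one within $4/\log\kappa$ in general (Theorem 4). Going beyond SGD gives the exponent $1/3$ without any conditioning assumption (Theorem 5).

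## 2 CLUSTER COUNTS AND RANDOM BATCH SIZES

We minimize $\mathcal L=\sum_{k=1}^m\pi_k\mathcal L_k$ over $\mathbb R^d$, with frequencies $\pi_1\ge\dots\ge\pi_m>0$. Zipf's law means $\pi_k=1/(kH_m)$, where $H_m=\sum_{k\le m}1/k$. As in GCI, we measure the relative error
$$\mathcal E(\mathbf w)=\frac{\mathcal L(\mathbf w)-\mathcal L^*}{\mathcal L(\mathbf w_0)-\mathcal L^*}.$$

**Assumption 1** (Separated clusters). *The space $\mathbb R^d$ is an orthogonal sum of subspaces $\mathcal S_1,\dots,\mathcal S_m$, with projections $\mathbf P_k$. A sample belongs to cluster $k$ with probability $\pi_k$. Its loss is then $\mathcal L_k$, which depends only on $\mathbf P_k\mathbf w$.*

This is the strong separation of GCI with one loss per cluster, after dropping directions on which no loss depends.

**Condition 1.** *In some orthonormal basis of $\mathcal S_k$, the loss $\mathcal L_k$ is a sum of univariate functions that are $1$-smooth and $1/\kappa$-strongly convex.*

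This includes all quadratics with eigenvalues in $[1/\kappa,1]$. The subspaces and bases are unknown to the algorithm.

**Example 1** (GCI). *For orthonormal families $(\mathbf u_k)$ and $(\mathbf v_k)$, let $\mathcal L_k(\mathbf W)=\frac12(\mathbf u_k^\top\mathbf W\mathbf v_k-1)^2$. Here $\kappa=1$.*

SGD with batch size $B_t$ and step-size $\eta_t=c_tB_t$ is
$$\mathbf w_{t+1}=\mathbf w_t-c_t\sum_k n_{k,t}\nabla\mathcal L_k(\mathbf w_t),$$
where $n_{k,t}\sim\mathrm{Bin}(B_t,\pi_k)$ counts the samples from cluster $k$ in a fresh batch. For $s\in(0,1)$, the Sibuya variable $N_s\in\{1,2,\dots\}$ is defined by $\mathbb E z^{N_s}=1-(1-z)^s$ (Sibuya, 1979). We use its known invariance under thinning (see Arratia et al., 2014).

**Lemma 1.** *If the batch size is distributed as $N_s$, then cluster $k$ appears with probability $\pi_k^s$. Given that it appears, its count is distributed as $N_s$.*

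*Proof.* We have $\mathbb Ez^{n_k}=\mathbb E(1-\pi_k(1-z))^{N_s}=1-\pi_k^s(1-z)^s$. □

A smaller $s$ flattens the imbalance more, but makes large counts, and hence overshooting, more common.

**Definition 1** (Stable index). *An index $s\in(0,1)$ is stable for $\kappa$ if there is a law $\nu$ on $(0,\infty)$ with finite mean such that, for $c\sim\nu$ independent of $N_s$,*
$$\mathbb E\log|1-c\lambda N_s|<0\quad\text{for all }\lambda\in[1/\kappa,1].$$
*The value $-\infty$ is allowed. We write $s^*(\kappa)$ for the infimum of the stable indices.*

## 3 RANDOM BATCH SIZES AND OPTIMIZATION DYNAMICS

Throughout, $C$ is a positive constant that may change between occurrences and may depend on $\kappa$, $s$ and $\nu$. Full proofs are in the appendix.

### 3.1 Impact on stochastic gradient descent

**Theorem 1.** *Under Assumption 1 and Condition 1, let $s$ be stable with law $\nu$, and let $\varepsilon,\delta\in(0,1/2)$. Draw all $B_t\sim N_s$ and $c_t\sim\nu$ independently. Then $\mathcal E(\mathbf w_T)\le\varepsilon$ with probability at least $1-\delta$, for*
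$$T=\left\lceil C\pi_m^{-s}\log\frac d{\varepsilon\delta}\right\rceil.$$
*With probability at least $1-\delta$, the run uses at most $(CT/\delta)^{1/s}$ samples.*

Under Zipf's law, with $d$ polynomial in $m$ and $\varepsilon,\delta$ fixed, this is $\tilde O(m^s)$ steps and $\tilde O(m)$ samples. The main question is how small $s$ can be.

**Theorem 2.** *For every $\kappa\ge1$, we have $s^*(\kappa)<1/2$. More precisely, $s^*(\kappa)\le\frac12-\kappa^{-C_0}/C_0$ for an absolute constant $C_0$. For $\kappa>1$ and $\Lambda=\log\frac\kappa{\kappa-1}$,*
$$s^*(\kappa)\le\Lambda^{-1/2},\qquad\text{and}\qquad s^*(\kappa)\sim\Lambda^{-1/2}\ \text{ as }\kappa\downarrow1.$$

*Proof sketch.* If counts were continuous, stability would be decided by the sign of
$$\int_0^\infty\log|1-x|\,x^{-s-1}dx=\frac\pi s\cot(\pi s),\tag{1}$$
which changes at $s=1/2$, the exponent of classical acceleration. At that index, only the correction from integer counts remains. If $1/c$ is a large multiple of a Gamma variable of shape $j+\frac12$, the correction has the sign of the $j$-th Taylor coefficient of $\sqrt{(e^t-1)/t}$. This function has a finite radius of convergence and no singularity on the positive axis, so some coefficient is negative. □

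On Example 1, the dependence on the imbalance becomes logarithmic.

**Corollary 1.** *Let $\kappa=1$ and $\pi_m\le e^{-2}$. Take $s=1/\log(1/\pi_m)$, $B_t\sim N_s$ and $\eta_t=B_t$, and skip the steps with $B_t>1/\pi_m$. With probability at least $1-\delta$, SGD reaches the exact minimizer within $\lceil27\log(1/\pi_m)\log(m/\delta)\rceil$ steps.*

### 3.2 Limits of full-batch methods

**Theorem 3.** *Under Zipf's law, there is a random quadratic problem satisfying Assumption 1 and Condition 1, with $d\le m^6$ and $\|\mathbf P_k(\mathbf w_0-\mathbf w^*)\|=1$ for all $k$, such that the following holds. For any randomized algorithm making $T\ge1$ queries to $(\mathcal L,\nabla\mathcal L)$, its output satisfies, with probability at least $1-2/m$,*
$$\mathcal E(\hat{\mathbf w})\ge\frac{\log(m/(CT^q))}{C\log m},\qquad q=\begin{cases}2&\text{if }\kappa>1,\\4&\text{if }\kappa=1.\end{cases}$$

For $\kappa>1$, reaching error $\varepsilon$ thus takes $\Omega(m^{1/2-C\varepsilon})$ exact gradients. For small fixed $\varepsilon$, Theorems 1 and 2 show that SGD takes polynomially fewer steps on the same problems. For $\kappa=1$, the comparison is $m^{1/4-C\varepsilon}$ against $\log^2m$. This last lower bound also holds on Example 1 itself for methods that stay in the span of their gradients.

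The separation cannot be seen in the expected loss. On a quadratic with a predetermined schedule, the mean SGD iterate given the schedule is a gradient descent iterate. By Jensen's inequality, sampling can only increase the expected loss. In Theorem 1, that expectation is dominated by rare runs.

### 3.3 Limits of schedules

**Theorem 4.** *Assume Zipf's law and $\kappa>1$, and let*
$$0<s<\max\left\{s^*(\min\{\kappa,2\}),\ \frac12-\frac4{\log\kappa}\right\}.$$
*There is a quadratic problem satisfying Assumption 1 and Condition 1, with $d\le m^2$ and $\|\mathbf P_k(\mathbf w_0-\mathbf w^*)\|=1$ for all $k$, such that the following holds. Let SGD choose $B_t\ge1$ and $\eta_t\in\mathbb R$ by any rule, depending on the problem and the past, before drawing batch $t$. For each $T\ge1$, with probability at least $3/4$,*
$$\mathcal E(\mathbf w_T)\ge\frac{\log(m/(CT^{1/s}))}{C\log m}.$$

For $\kappa\le2$, the optimal exponent of SGD as $\varepsilon\to0$ is therefore exactly $s^*(\kappa)$.

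*Proof sketch.* Give cluster $k$ the weight $k^{s-1}$. For every batch size, the weighted distribution of nonzero counts is the Sibuya law, up to boundary terms. Below the stability threshold, minimax duality gives a spectrum on which no step-size contracts under this law. A weighted geometric mean of the cluster errors can then decrease only through the boundary terms. □

## 4 GENERAL CONVEX CLUSTERS

The gain of SGD shrinks as $\kappa$ grows. This is a limitation of SGD, as sampled gradients remain useful without strong convexity or a separable basis.

**Theorem 5.** *Under Assumption 1, with any frequencies and $m\ge8$, let each $\mathcal L_k$ be convex and $1$-smooth. Suppose each has a minimizer within distance $R$ of $\mathbf w_0$ and an initial gap of at least $\Delta>0$. There is an algorithm that reaches relative error $\varepsilon$ with probability at least $3/4$ using $O((m\log m)^{1/3})$ gradients, each either single-sample or exact. Here big-O hides a factor depending on $R,\Delta,\varepsilon$.*

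*Proof sketch.* Solve the frequent clusters with SGD. Then sample their gradients and project these out of every later exact gradient. The frequent clusters never move again, so the projection stays exact, and the remaining clusters tolerate a large step-size. □

## 5 DISCUSSION

The closest work is by Altschuler and Parrilo (2024). They show that random step-sizes give gradient descent the square-root rate on separable strongly convex functions, which is optimal for exact gradients. We borrow their use of expected logarithmic contraction, their treatment of time-varying curvature, and their game between step-sizes and spectra. Randomizing the batch size passes the square-root barrier.

That SGD can be stable in probability but not in mean square is known (Chemnitz and Engel, 2024). Corollary 1 uses the isolation idea of Valiant and Vazirani (1986) and Bar-Yehuda et al. (1992). Colomban et al. (2026) study risk and critical batch size for discrete features. Amir et al. (2021) separate SGD from full-batch methods through overfitting to a finite sample, whereas our full batch is the population gradient.

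Theorem 3 adapts the polynomial method of Nemirovski and Yudin (1983) and the reduction to block Krylov spaces of Chewi et al. (2023). Liu et al. (2023) obtain a cube-root rate by removing top eigenvectors when the Hessian has bounded trace. Theorem 5 uses a similar trade-off, but removes a cluster of any dimension with one vector.

**Limitations.** The results rely on exact orthogonality and on a minimizer shared by all samples, and we make no claim about practical training. The loss in Theorem 1 spikes along the way, and the guaranteed gain in the exponent is very small for large $\kappa$. We do not determine the exact exponent of SGD for $\kappa>2$, and we do not claim that the exponents $1/4$ and $1/3$ are sharp.

# APPENDIX

## A Proofs for random and mixed batch sizes

Write $N=N_s$ and $p_n=\mathbb P(N=n)$. Expanding the generating function gives
$$p_n=\frac{s\,\Gamma(n-s)}{\Gamma(1-s)\,n!}=\frac sn\,\mathbb P(N\ge n),\qquad\mathbb P(N>n)=\prod_{i=1}^n\Big(1-\frac si\Big)=\frac{\Gamma(n+1-s)}{\Gamma(1-s)\,n!}.$$
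By Gautschi's inequality and $1-y\le e^{-y}$, for $x>0$,
$$\frac{(x+1)^{-s}}{\Gamma(1-s)}\le\mathbb P(N>x)\le x^{-s},\qquad p_n\le sn^{-1-s},\qquad\mathbb E\min\{1,xN\}\le\frac{x^s}{1-s}.\tag2$$

### A.1 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* For $0<\theta<s$, the map $\lambda\mapsto\mathbb E|1-c\lambda N|^\theta$ is finite and continuous by dominated convergence. As $\theta\downarrow0$, the quantity $(y^\theta-1)/\theta$ decreases to $\log y$. The open sets $\{\lambda:\mathbb E|1-c\lambda N|^\theta<1\}$ therefore increase, and by stability they cover $[1/\kappa,1]$. Compactness gives $\theta,\gamma>0$ with
$$\mathbb E|1-c\lambda N|^\theta\le1-\gamma\quad\text{for all }\lambda\in[1/\kappa,1].$$

Let $x_t$ be a coordinate of $\mathbf w_t-\mathbf w^*$ in the basis of $\mathcal S_k$ from Condition 1. The corresponding derivative of $\mathcal L_k$ is $\lambda_tx_t$, where $\lambda_t\in[1/\kappa,1]$ is determined by the past. Thus $x_{t+1}=(1-c_t\lambda_tn_{k,t})x_t$, and Lemma 1 gives
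$$\mathbb E\big[|x_{t+1}|^\theta\mid\text{past}\big]\le(1-\gamma\pi_k^s)|x_t|^\theta.$$
By Markov's inequality, $x_T^2\le(\varepsilon/\kappa)x_0^2$ holds in all coordinates, except with probability $d(\kappa/\varepsilon)^{\theta/2}e^{-\gamma\pi_m^sT}\le\delta$. Smoothness and strong convexity then give $\mathcal E(\mathbf w_T)\le\varepsilon$.

Finally, (2) gives $\mathbb P(\sum_tB_t\ge M)\le T\,\mathbb E\min\{1,N/M\}\le TM^{-s}/(1-s)$, which proves the sample bound. □

*Proof of Corollary 1.* A step with $n_{k,t}=1$ solves cluster $k$ exactly, and later steps leave it solved. For an integer $B\le1/\pi_k$, we have $(1-\pi_k)^{B-1}\ge1/e$ and $Bp_B=s\,\mathbb P(N\ge B)\ge s/(e\,\Gamma(1/2))$. Each step therefore solves cluster $k$ with probability at least
$$\sum_{B\le1/\pi_k}p_BB\pi_k(1-\pi_k)^{B-1}\ge\frac s{2e^2\,\Gamma(1/2)}\ge\frac s{27}.$$
A union bound over the clusters finishes the proof. □

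### A.2 Proof of Theorem 2

**A stable index below $1/2$.** Write $\sqrt{(e^t-1)/t}=\sum_ib_it^i$. The radius of convergence is $2\pi$, because of the branch points $\pm2\pi\mathrm i$, and the function is analytic at $t=2\pi$. By Pringsheim's theorem, a series with nonnegative coefficients is singular at its radius of convergence. Hence $b_j<0$ for some $j\ge1$.

Let $z=j+\frac12$, let $G$ be a standard Gamma variable of shape $z$, and set $\ell(x)=\mathbb E\log|1-x/G|$. This function is continuous, and $|\ell(x)|\le C\log(1+x)$ since $z>1$. Formula (1) holds for complex exponents with real part in $(0,1)$, so in that strip
$$\int_0^\infty\ell(x)x^{-w-1}dx=\frac\pi w\cot(\pi w)\frac{\Gamma(z-w)}{\Gamma(z)}.$$
The right side decays exponentially on vertical lines. Take $N=N_{1/2}$. Mellin inversion and Fubini's theorem give
$$\mathbb E\,\ell(aN)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}w=1/4}a^wM(w)\frac{\Gamma(z-w)}{\Gamma(z)}\,dw,\qquad M(w)=\frac\pi w\cot(\pi w)\,\mathbb EN^w.\tag3$$

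We now continue $M$ analytically. Use the identities
$$N^w=\frac w{\Gamma(1-w)}\int_0^\infty(1-e^{-tN})t^{-w-1}dt,\qquad\mathbb E(1-e^{-tN})=\sqrt{1-e^{-t}},$$
and expand $\sqrt{1-e^{-t}}=\sum_i(-1)^ib_it^{i+1/2}$ on $[0,1]$. The reflection formula for $\Gamma$ gives
$$M(w)=\cos(\pi w)\Gamma(w)\left[\sum_{i\ge0}\frac{(-1)^ib_i}{i+\frac12-w}+\int_1^\infty\sqrt{1-e^{-t}}\,t^{-w-1}dt\right].$$
The cosine cancels every pole. So $M$ is holomorphic for $\operatorname{Re}w>0$, and $M(z)=\pi\Gamma(z)b_j$.

The masses $p_n$ have an asymptotic expansion in the powers $n^{-3/2-i}$. In any vertical strip, the continuation of $\mathbb EN^w$ is thus a finite combination of the functions $\zeta(\frac32+i-w)$ plus a bounded function. Hence $M$ grows at most polynomially in $|\operatorname{Im}w|$. We may therefore move the line in (3) to $\operatorname{Re}w=z+\frac12$, crossing only the pole at $w=z$:
$$\mathbb E\,\ell(aN_{1/2})=\pi b_ja^z+O(a^{z+1/2}).$$
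Fix $a_0>0$ such that this is at most $b_ja^z<0$ for all $0<a\le a_0$.

Take $c=a_0/G$, which has finite mean. For $s\in[\frac14,\frac12]$, we have $|\partial_sp_n|\le Cn^{-5/4}\log(n+1)$. For $\lambda\in[1/\kappa,1]$, it follows that
$$\mathbb E\log|1-c\lambda N_s|=\mathbb E\,\ell(a_0\lambda N_s)\le-|b_j|(a_0/\kappa)^z+C\left(\tfrac12-s\right),$$
with an absolute constant $C$. This proves the first claim.

**Upper bound near $\kappa=1$.** Take $c=1$. The factor $|1-\lambda N|$ is at most $e^{-\Lambda}$ when $N=1$, which has probability $s$, and at most $N$ otherwise. By (2), $\mathbb E\log N\le1/s$. Hence $\mathbb E\log|1-\lambda N|\le1/s-s\Lambda$, which is negative for $s>\Lambda^{-1/2}$.

**Lower bound near $\kappa=1$.** Let $\kappa\le3/2$ and $s\le1/2$. Let $h(x)$ be the average of $\log|1-x\lambda|$ over uniform $\lambda\in[1/\kappa,1]$. If $\mathbb Eh(cN_s)\ge0$ for all $c>0$, then $s$ is not stable, by Fubini's theorem.

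For an affine function $f$ on an interval, the average of $\log|f|$ is at least $\log\max|f|-2$. Using this in the middle range,
$$h(x)\ge\begin{cases}-2x&\text{if }x\le1/2,\\\log\max\{|1-x|,e^{-\Lambda}/4\}-2&\text{if }1/2<x<3,\\\log(x/3)&\text{if }x\ge3.\end{cases}$$
The case $c\ge3$ is immediate. For $c<3$, split $\sum_np_nh(cn)$ and apply (2).

- The terms with $cn\le1/2$ contribute at least $-Csc^s$.
- In the middle range, the term with $cn$ closest to $1$ contributes at least $-s(2c)^s(\Lambda+4)$.
- The middle range has at most $3/c$ terms, each with $p_n\le s(2c)^{1+s}$. For $i\ge2$, the $i$-th closest has $|1-cn|\ge ic/4$. These other terms contribute at least $-Csc^s$.
- The terms with $cn\ge3$ contribute at least $\int_1^\infty\mathbb P(N>3t/c)\,dt/t\ge(c/6)^s/(s\Gamma(1-s))$.

Here $C$ is absolute. Altogether,
$$sc^{-s}\,\mathbb Eh(cN_s)\ge\frac{6^{-s}}{\Gamma(1-s)}-2^ss^2(\Lambda+4)-Cs^2.$$
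For fixed $\tau\in(0,1)$ and large $\Lambda$, this is positive for all $s\le(1-\tau)\Lambda^{-1/2}$. □

### A.3 Proof of Theorem 5

Let $n=\lceil(m\log m)^{1/3}\rceil$, $\beta=\min\{1,\varepsilon\Delta/(12R^2)\}$ and $n'=\lceil n/\beta\rceil$. Run $n'$ steps of single-sample SGD with step-size $1$, and let $\bar{\mathbf w}$ be the averaged iterate. By Lemma 2 of GCI and its proof, $\mathbb E[\mathcal L_k(\bar{\mathbf w})-\mathcal L_k^*]\le R^2/(2\pi_kn')$, and $\bar{\mathbf w}$ remains within distance $R$ of a minimizer of each $\mathcal L_k$.

Draw $n$ fresh single-sample gradients at $\bar{\mathbf w}$, and let $S$ be the set of their clusters. Let $\boldsymbol\Pi$ project onto the orthogonal complement of these gradients. If $\mathbf P_k\mathbf w=\mathbf P_k\bar{\mathbf w}$ for all $k\in S$, then
$$\boldsymbol\Pi\nabla\mathcal L(\mathbf w)=\nabla F(\mathbf w),\qquad F=\sum_{k\notin S}\pi_k\mathcal L_k.$$
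Run $n'$ steps of accelerated gradient descent from $\bar{\mathbf w}$, using $\boldsymbol\Pi\nabla\mathcal L$ and the smoothness parameter $L'=2\log m/n$. By induction, the clusters in $S$ never move, and this is accelerated gradient descent on $F$.

Except with probability $1/m$, the set $S$ contains every cluster with $\pi_k\ge L'$, so $F$ is $L'$-smooth. The accelerated rate (Nesterov, 2018) then bounds the final gap of $F$ by $4L'mR^2/n'^2\le8\beta R^2$.

Since $\mathbb P(k\in S)\le n\pi_k$, independently of $\bar{\mathbf w}$, the clusters in $S$ contribute an expected gap of at most $nR^2/(2n')\le\beta R^2/2$. Their gap is at most $4\beta R^2$ with probability at least $7/8$. The total is at most $12\beta R^2\le\varepsilon\Delta$. □

## B Proofs of the lower bounds

Both proofs use the same construction. Given a probability measure $\sigma$ on $[1/\kappa,1]$, Gaussian quadrature gives at most $m$ nodes in this interval, with positive weights, that match its moments up to degree $2m-1$. Set $\mathbf w_0=0$. Let each $\mathcal L_k$ be a quadratic whose Hessian $\mathbf A_k$ on $\mathcal S_k$ has the nodes as eigenvalues. Let the squared norm of $\mathbf w^*$ in each eigenspace be the corresponding weight. For every polynomial $Q$ of degree below $m$, and every $\mathbf w$,
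$$\|Q(\mathbf A_k)\mathbf P_k\mathbf w^*\|^2=\int Q^2d\sigma,\qquad\mathcal E(\mathbf w)\ge\frac1{\kappa H_m}\sum_k\frac{\|\mathbf P_k(\mathbf w-\mathbf w^*)\|^2}k.\tag4$$
We may assume that $m$ is large and $T+1<m$, since the bounds are otherwise trivial for large $C$.

### B.1 Proof of Theorem 3

Take $\sigma$ uniform on $[1/\kappa,1]$, or a point mass if $\kappa=1$. Give each eigenspace of each $\mathbf A_k$ dimension $m^4$, and call these spaces blocks. Let $\mathbf H$ be the Hessian of $\mathcal L$. The algorithm receives $\mathbf w\mapsto\mathcal L(\mathbf U^\top\mathbf w)$, where $\mathbf U$ is a Haar orthogonal matrix.

**Reduction to polynomials.** Condition on the algorithm's random seed. We reveal $\mathbf U$ on a growing subspace $V$, starting from $\operatorname{span}(\mathbf H\mathbf w^*)$. Given what has been revealed, $\mathbf U$ is a uniformly random isometry from $V^\perp$ to $(\mathbf UV)^\perp$.

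Each query $\mathbf q_t$ is determined by what has been revealed. The component of $\mathbf U^\top\mathbf q_t$ in $V^\perp$ is therefore zero or has a uniformly random direction. We can thus write $\mathbf U^\top\mathbf q_t\in V'=V+\operatorname{span}(\mathbf g_t)$, for a standard Gaussian vector $\mathbf g_t$ independent of the past. Replace $V$ by $V'+\mathbf HV'$ and reveal $\mathbf U$ there. This determines the answer to the query.

Treat the output as query $T+1$. Let $Z$ be the span of the projections of $\mathbf g_1,\dots,\mathbf g_{T+1}$ on all blocks, which is invariant under $\mathbf H$. Then
$$\mathbf U^\top\hat{\mathbf w}-\mathbf w^*\in-Q(\mathbf H)\mathbf w^*+Z$$
for a polynomial $Q$ of degree at most $T+1$ with $Q(0)=1$.

In each block, the squared cosine between $Z$ and the component of $\mathbf w^*$ has mean $(T+1)/m^4$. There are at most $m^2$ blocks, so all these squared cosines are at most $1/2$ with probability at least $1-2/m$. On this event, (4) gives
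$$\mathcal E\ge\frac\Sigma{2\kappa H_m},\qquad\Sigma=\sum_k\frac1k\int Q(\pi_k\lambda)^2d\sigma(\lambda).\tag5$$
For methods that stay in the span of their gradients, (5) holds without rotation or repeated eigenvalues.

**A polynomial inequality.** Let $a=\pi_m$ and $b=\pi_{k_0}$, with $k_0$ chosen below. Let $n\ge T+1$ be a power of two with $2n^2\le b/a$, and put $x_n=b/n^2$. Define a polynomial $R_n$ of degree $n-1$ by
$$R_n(b\sin^2\phi)=\left(\frac{\sin n\phi}{n\sin\phi}\right)^2.$$
It satisfies $R_n(0)=1$ and $0\le R_n(x)\le\min\{1,x_n/x\}$ on $(0,b]$.

Expand $P=QR_n$ in the Legendre polynomials of $[a,b]$. At $0$, the one of degree $i<2n$ has modulus at most $\big(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\big)^i\le C$. The Cauchy–Schwarz inequality and the bound on $R_n$ give
$$1=P(0)^2\le\frac C{x_n}\int_a^bP^2dx,\qquad\frac{P(x)^2}{x_n}\le\frac{Q(x)^2}x\min\Big\{\frac x{x_n},\frac{x_n}x\Big\}.\tag6$$
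For each $x$, the minima sum to at most $3$ over the powers of two.

**Case $\kappa>1$.** Summing (6) over $n$ gives
$$\int_a^bQ^2\,\frac{dx}x\ge\frac1C\log\frac m{Ck_0T^2}.$$
Also, $\int Q(\pi_k\lambda)^2d\sigma\ge\kappa^{-1}\int_{\pi_k/\kappa}^{\pi_k}Q^2\,dx/x$. Choose the constant $k_0$ so that $\sum_{y/\kappa\le k\le y}1/k\ge\frac12\log\kappa$ for all $y\ge k_0$. Exchanging the sum and the integral gives $\Sigma\ge C^{-1}\int_a^bQ^2\,dx/x$, and (5) concludes.

**Case $\kappa=1$.** Take $k_0=\lceil\sqrt m\rceil$. Since $\pi_k-\pi_{k+1}\le\pi_k/k$,
$$\int_a^bP^2dx\le\sum_{k=k_0}^{m-1}\frac{\pi_k}kP(\pi_k)^2+\frac b{k_0}\int_a^b|(P^2)'|\,dx.$$
The $L^2$ Markov inequality $\|P'\|_2\le Cn^2\|P\|_2/(b-a)$ bounds the last term by half the left side when $n\le m^{1/4}/C$. Summing (6) over these $n$ gives $\Sigma\ge C^{-1}\log(m/(CT^4))$, and (5) concludes. □

### B.2 Proof of Theorem 4

Write $h(x)=\int\log|1-x\lambda|\,d\sigma(\lambda)$. This function is smooth outside $[1,\kappa]$, increasing on $[\kappa,\infty)$, and at least $\log3>1$ on $[4\kappa,\infty)$. Call $\sigma$ an *$s$-certificate* if $h$ is continuous, $h<0$ on $(0,\kappa]$, and, for some $\delta_0>0$,
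$$\mathbb Eh(cN_s)\ge\delta_0c^s\quad\text{for all }0<c\le4\kappa.\tag7$$

**Lemma 2** (Existence of certificates). *An $s$-certificate exists if $\kappa\le2$ and $0<s<s^*(\kappa)$. One also exists if $0<s<\frac12-4/\log\kappa$.*

*Proof.* We treat the first case in three steps. Fix $s<s_1<s^*(\kappa)$.

*Duality.* For $0<\theta<s_1$, the continuous function $F_\theta(a)=(\mathbb E|1-aN_{s_1}|^\theta-1)/\theta$ decreases to $\mathbb E\log|1-aN_{s_1}|$ as $\theta\downarrow0$. Since $s_1$ is not stable, $\max_\lambda\int F_\theta(c\lambda)\,d\nu(c)\ge0$ for every finitely supported $\nu$. For any finite set of values $c$, the minimax theorem then gives a $\sigma$ with $\int F_\theta(c\lambda)\,d\sigma\ge0$ on that set. By weak compactness and monotonicity in $\theta$, one $\sigma$ works for all $c$ and $\theta$. Letting $\theta\downarrow0$,
$$\mathbb Eh(cN_{s_1})\ge0\quad\text{for all }c>0.$$
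Since $h(x)\le\log(1+x)$, it follows that $h$ is finite, so $\sigma$ has no atoms. Thus $h<0$ on $(0,2]$. As $\kappa\le2$, the function $h$ changes sign only once, at some $x_0\in(2,4]$.

*Strictness.* The ratio
$$\rho(n)=\frac{\mathbb P(N_s=n)}{\mathbb P(N_{s_1}=n)}=\frac s{s_1}\prod_{i=1}^{n-1}\frac{i-s}{i-s_1}$$
is increasing, and $\rho(4n)/\rho(n)\ge1+s_1-s$. Let $n_0=\lceil x_0/c\rceil$. Subtracting $\rho(n_0)\,\mathbb Eh(cN_{s_1})\ge0$ gives
$$\mathbb Eh(cN_s)\ge\sum_n\mathbb P(N_s=n)\Big(1-\frac{\rho(n_0)}{\rho(n)}\Big)h(cn)\ge\frac{s_1-s}2\,\mathbb P(N_s\ge4n_0),$$
because every term is nonnegative and $h>1$ beyond $8$. With (2), this proves (7).

*Continuity.* The potential $y\mapsto\int\log|y-\lambda|\,d\sigma$ is finite. For any $\tau>0$, Lusin's theorem gives a compact set $K$ with $\sigma(K)>1-\tau$ on which its restriction is continuous. It is the sum of the upper semicontinuous potentials of $\sigma|_K$ and $\sigma|_{K^c}$, so both have continuous restrictions to $K$.

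A logarithmic potential whose restriction to the support of its measure is continuous is continuous everywhere (Ransford, 1995, Theorem 3.1.3). The function $h_K$ associated with $\sigma|_K$ is therefore continuous. Moreover, $h_K(x)\ge h(x)-\tau\log(1+x)$, and $\mathbb E\log(1+cN_s)\le Cc^s$ by (2). For small $\tau$, the normalized restriction is a certificate.

In the second case, let $1/\lambda$ have the arcsine law on $[1,\kappa]$. Its potential is continuous and equals $\log\frac{\kappa-1}4$ on that interval, and $\mathbb E\log(1/\lambda)=2\log\frac{1+\sqrt\kappa}2$. Hence $h=-\gamma$ on $[1,\kappa]$, where
$$\gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac4{\sqrt\kappa}.$$
Using concavity on $[0,1]$, we get $h(x)\ge-\gamma\min\{1,x\}+\mathbf 1_{x\ge4\kappa}$. By (2), $\mathbb Eh(cN_s)\ge c^s(\kappa^{-s}/6-8\kappa^{-1/2})$ for $c\le4\kappa$. The bracket is positive because $\kappa^{1/2-s}>e^4>48$. □

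**Lemma 3** (One step). *Let $\sigma$ be an $s$-certificate with $s<1/2$, and let $\omega_k=\int_{\pi_{k+1}}^{\pi_k}y^{-s-1}dy$. There are constants $\theta>0$, $k_0$ and $C$ such that, for all $B\ge1$, $c\in\mathbb R$ and $k_0<M\le m$, with $n_k\sim\mathrm{Bin}(B,\pi_k)$,*
$$\sum_{k_0\le k<M}\omega_k\,\mathbb E\big[e^{-\theta h(cn_k)}-1\big]\le C\pi_{k_0}^{-s}.$$

*Proof.* If $c\le0$, then $h(cn_k)\ge0$ and there is nothing to prove. Let $c>0$ and $\psi(x)=\min\{1,x\}$, so that $\mathbb E\psi(cN)\le2c^s$.

*A regular minorant.* Put $h_A(x)=h(\min\{x,A\})$ for $A\ge4\kappa$. Since $h'(x)\le2/x$ beyond $A$, (2) gives $\mathbb E(h-h_A)(cN)\le2c^sA^{-s}/s$. Fix $A$ so that this is at most $\delta_0c^s/2$, and let $\beta=\min\{\delta_0/12,1/3\}$.

On a neighborhood of $[1,\kappa]$ where $h<0$, replace $h_A$ by a piecewise linear interpolant within $\beta\psi$ of it. Then subtract $2\beta\psi$ everywhere. The resulting function $u$ is Lipschitz, vanishes at $0$, is constant beyond $A$, and changes sign once, from negative to positive. It satisfies
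$$h_A-3\beta\psi\le u\le h_A-\beta\psi.$$
Hence $\mathbb Eu(cN)\ge0$ for all $c>0$, by (7) if $c\le4\kappa$ and termwise otherwise. Since $|h_A|\le C\psi$ and $h\ge h_A$, a small enough $\theta$ gives
$$(1-e^{-\theta h})/\theta\ge u+\beta\psi/2.\tag8$$

*From frequencies to an integral.* Let $n(y)\sim\mathrm{Bin}(B,y)$ and $\chi(y)=\mathbb E\min\{cn(y),A\}$. As the Bernstein polynomial of a concave function, $\chi$ is concave, and $\chi(0)=0$. If $L_u$ is the Lipschitz constant of $u$, then $u+L_u\min\{\cdot,A\}$ is nondecreasing. For $y\in[\pi_{k+1},\pi_k]$, it follows that
$$\mathbb Eu(cn(y))-\mathbb Eu(cn_k)\le L_u\big(\chi(\pi_k)-\chi(y)\big)\le\frac{L_uA}k\,\mathbb E\psi(cn_k).$$
Choose $k_0\ge2L_uA/\beta$. By (8), the left side of the lemma is at most
$$-\theta\int_{\pi_M}^{\pi_{k_0}}\mathbb Eu(cn(y))\,y^{-s-1}dy.\tag9$$

*The Sibuya law.* For $1\le n\le B$, the Beta integral gives
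$$\int_{\pi_M}^1\mathbb P(n(y)=n)\,y^{-s-1}dy=\frac{p_nq_n}{s\,\mathbb P(N>B)},\qquad q_n=\mathbb P\big(\mathrm{Beta}(n-s,B-n+1)\ge\pi_M\big).$$
The sequence $q_n$ is nondecreasing, and remains so if we set $q_n=1$ for $n>B$. Let $n_0$ be the first positive integer with $u(cn_0)\ge0$. The single sign change gives
$$\sum_{n\ge1}p_nq_nu(cn)\ge q_{n_0}\,\mathbb Eu(cN)\ge0.$$
The terms with $n>B$ contribute at most $\|u\|_\infty\mathbb P(N>B)$. The integral of $\mathbb Eu(cn(y))\,y^{-s-1}$ over $[\pi_M,1]$ is therefore at least $-\|u\|_\infty/s$. Its part over $[\pi_{k_0},1]$ is at most $\|u\|_\infty(\pi_{k_0}^{-s}-1)/s$. So (9) is at most $\theta\|u\|_\infty\pi_{k_0}^{-s}/s$. □

*Proof of Theorem 4.* Take a certificate from Lemma 2, replacing $\kappa$ by $2$ if needed. Use the construction (4) with simple eigenvalues, and put $e_k=\|\mathbf P_k(\mathbf w_T-\mathbf w^*)\|$. On every run, (4) and Jensen's inequality give
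$$\log e_k=\frac12\log\int\prod_{t<T}(1-c_t\lambda n_{k,t})^2d\sigma(\lambda)\ge\sum_{t<T}h(c_tn_{k,t}).$$

Fix $M=2^ik_0\le m$ with $i\ge1$. The weights $\omega_k$ for $k_0\le k<M$ sum to $H_m^s(M^s-k_0^s)/s$. Their normalized versions satisfy $\bar\omega_k\le Ck^{s-1}M^{-s}$. Let $Y_t=\sum_k\bar\omega_kh(c_tn_{k,t})$. Convexity of the exponential and Lemma 3 give
$$\mathbb E\big[e^{-\theta Y_t}\mid\text{past},B_t,c_t\big]\le1+CM^{-s}.$$
If $M^s\ge2CT$, then $\mathbb E\exp(-\theta\sum_tY_t)\le2$. By Markov's inequality and the AM–GM inequality, with probability at least $7/8$,
$$\sum_{k_0\le k<M}\bar\omega_ke_k^2\ge\exp\Big(2\sum_tY_t\Big)\ge16^{-2/\theta}.\tag{10}$$

There are at least $\log_2(m/(CT^{1/s}))$ such values of $M$. By Markov's inequality again, (10) holds for at least half of them with probability at least $3/4$. For each $k$, the weights $\bar\omega_k$ sum to at most $C/k$ over these dyadic values $M>k$. Adding the inequalities (10) therefore gives
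$$\sum_k\frac{e_k^2}k\ge\frac1C\log\frac m{CT^{1/s}},$$
and (4) finishes the proof. □
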